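\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PSD}{\mathbb{S}_{+}}
\newcommand{\pe}{\boldsymbol{p}_{\mu}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Optimal Generalization Rates for\\ Maximum Margin Channel Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a Mahalanobis nearest neighbor decoder from $n$ noise samples is studied, for a fixed codebook of $m$ codewords in $\R^d$ and an unknown additive noise with sub-Gaussian parameter $\sigma$. Tsvieli and Weinberger bounded the expected error probability of their maximum margin decoder by the best hinge loss among precision matrices of norm at most $B$, plus an estimation error of order at least $mB\sigma\sqrt{d\log n/n}$. Here, the estimation error is reduced to the minimum of $2\sqrt{\Delta}$ and $O(d^2/n)$, where $\Delta=dB^2\sigma^2/n$. The bound is attained by convex programming, and does not depend on the size, the energy or the minimal distance of the codebook. Neither of its two terms can be improved by more than a constant factor. When the hinge loss is multiplied by any fixed factor larger than one, the minimax estimation error is shown to be of order $\min\{1,d^2/n,\Delta\log(e+1/\Delta)\}$, for all $n$, all $d\ge2$ and all $B\sigma$ above a constant. High-probability bounds are also proved. Finally, the codebook size is removed from the estimation error of the original learning rule.
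\end{abstract}

\section{Introduction}

Receivers that are trained on data, rather than derived from a channel model, have attracted much attention \cite{oshea}. A basic question about such a receiver is how long it must be trained. The dependence of the answer on the number of codewords $m$ is particularly important, because a code of rate $R$ and blocklength $d$ has $m=2^{Rd}$ codewords. A guarantee that is polynomial in $m$ thus calls for an exponentially long training phase. In this paper, we determine the training length needed in the maximum margin framework of Tsvieli and Weinberger \cite{tw}, and show that it does not grow with $m$.

\subsection{Decoder Learning}

The channel adds a noise of unknown distribution to a codeword from a given codebook. The learner observes $n$ noise samples and chooses the precision matrix of a nearest neighbor (NN) decoder. For this model, Weinberger \cite{w} proved uniform generalization bounds of order $\tilde O(m\sqrt{d/n})$ for the error probability, and $\tilde O(\sqrt{d(d+m)/n})$ for a surrogate loss. These bounds also allow the codebook to be learned. It was suggested in \cite{w} that structured codebooks may admit a better dependence on $m$.

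\subsection{Maximum Margin Learning}

In \cite{tw}, a regularized loss minimization (RLM) rule was derived from the goal of maximizing the margin of the decoder. The main generalization result \cite[Th. 5]{tw} bounds its expected error probability by an approximation term, which is the best hinge loss in a norm ball, plus an estimation error. The latter is linear in $m$, and grows with the ratio between the radius of the codebook and its minimal distance. It is not accompanied by a lower bound, and a high-probability version was left open in \cite[Sec. VII]{tw}.

\subsection{Contributions}

Sec. \ref{sec:form} describes the model, and Sec. \ref{sec:rlm} develops two variants of the RLM rule. In Sec. \ref{sec:upper}, we first remove $m$ from the estimation error of the rule of \cite{tw} itself. We then show that for every codebook, the better of the two variants outputs a precision matrix $\hat S$ whose error probability satisfies
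\begin{equation}
\E[\pe(\hat S)]\le L_B+\min\left\{2B\sigma\sqrt{\frac dn},\ \frac{d(d+1)/2+2}{n+1}\right\},\label{eq:main}
\end{equation}
where $L_B$ is exactly the approximation term of \cite[Th. 5]{tw}. The first term improves to $\tilde O(dB^2\sigma^2/n)$ if $L_B$ is multiplied by a constant larger than one. Both variants also have high-probability guarantees. In Sec. \ref{sec:lower}, we prove a matching lower bound for each of these three rates. Sec. \ref{sec:sum} lists open problems, and the appendixes contain the proofs.

\subsection{Other Related Work}

Generalization bounds for neural decoders appear in \cite{adiga,zhangT}, and learning guarantees for discrete memoryless channels in \cite{bernardo,liu}. In structured prediction, there are bounds with little or no dependence on the number of labels \cite{collins,mustafa}. They involve the Euclidean norms of the parameter and of the features. In our problem, the product of these norms grows with the energy and the ill-conditioning of the codebook, and is not controlled by $B$, $\sigma$ and $d$. For separable multiclass problems, rates that depend only on the number of parameters were obtained in \cite{dss}. Fast rates relative to a surrogate loss are known for randomized predictors \cite{vdh,sakaue}, which are not NN decoders. Lower bounds for classification do not transfer directly to our problem, in which all the classes are translates of one distribution.

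Our upper bounds build on several known tools: stability and leave-one-out analysis through dual variables \cite{be,zhang}, counting support vectors \cite{vapnik}, optimal experimental design \cite{kw}, and stable sample compression \cite{bhmz,hk,cg}. Further attributions are given where the ideas are used.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation Conventions}

We write $[n]\triangleq\{1,\dots,n\}$ and $(t)_+\triangleq\max\{t,0\}$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. The cone of positive semidefinite $d\times d$ matrices is $\PSD$, and $\|x\|_S^2\triangleq x^TSx$. The dimension of the space of symmetric matrices is $\bar d\triangleq d(d+1)/2$.

\subsection{Channel Model}

The codebook is $C=\{x_p\}_{p\in[m]}\subset\R^d$, with $r_x\triangleq\max_p\|x_p\|$. As in \cite{tw}, the differences $\delta_{pq}\triangleq x_p-x_q$ are assumed to span $\R^d$. The channel output is $Y=x_J+Z$, where $J$ is uniform on $[m]$ and $Z\sim\mu$ is independent of $J$. The dataset $\D$ consists of $n$ independent noise samples $Z_1,\dots,Z_n$, and the codebook is not rescaled for training. Let $\tau(\rho)\triangleq\p[\|Z\|>\rho]$. The noise is \emph{$\sigma$-sub-Gaussian} if $\p[\|Z\|\ge t]\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$. Integrating this tail gives $\E\|Z\|^2\le4\sigma^2$.

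A matrix $S\in\PSD$ decodes $y$ to an index $p$ that minimizes $\|y-x_p\|_S$. Its margin for the transmitted index $p$ against the competitor $q$ is
\[
M_{pq}(S,z)\triangleq\tfrac12\left(\|z+\delta_{pq}\|_S^2-\|z\|_S^2\right)=\left(z+\tfrac12\delta_{pq}\right)^TS\delta_{pq},
\]
and its error probability is $\pe(S)\triangleq\p[\min_{q\ne J}M_{Jq}(S,Z)\le0]$. Unlike \cite{tw}, we count ties as errors. This strengthens the upper bounds, and prevents $S=0$ from being error-free. We use two hinge losses,
\[
L_\mu(S)\triangleq\E\Big[\sum_{q\ne J}\big(1-M_{Jq}(S,Z)\big)_+\Big],\qquad
H_\mu(S)\triangleq\E\Big[\max_{q\ne J}\big(1-M_{Jq}(S,Z)\big)_+\Big].
\]
The first equals $(m-1)\mathring L_\mu^{\text{hinge}}(S)$ in the notation of \cite{tw}, and the second is the loss of \cite{cs}. Replacing $\mu$ by the empirical noise distribution defines $L_{\D}$. Finally, let
\[
\|S\|_C\triangleq\max_{p\ne q}\|S\delta_{pq}\|,\qquad
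\mathcal S_B\triangleq\{S\in\PSD:\|S\|_C\le B\},\qquad
\Delta_\rho\triangleq\frac{dB^2\rho^2}{n},
\]
and let $L_B$ and $H_B$ be the minima of $L_\mu$ and $H_\mu$ over $\mathcal S_B$. Since $H_B\le L_B$, upper bounds in terms of $H_B$ and lower bounds in terms of $L_B$ hold for both losses.

In this notation, the tuned bound of \cite[Th. 5]{tw} for $\sigma$-sub-Gaussian noise is
\begin{equation}
\E[\pe(\hat S)]\le L_B+(m-1)B\sqrt{\frac{4\zeta\ln n}{n\,\eta_{\min}\min_{p\ne q}\|\delta_{pq}\|^2}},\label{eq:tw}
\end{equation}
where $\zeta=32r_x^2\sqrt{6(128r_x^2\sigma^2+1024\sigma^4+r_x^4)}$ and $\eta_{\min}\le1/(d+1)$. As $\|\delta_{pq}\|\le2r_x$, its last term is at least $50(m-1)\sqrt{\Delta_\sigma\ln n}$.

\section{Maximum Margin by RLM}\label{sec:rlm}

The rule of \cite{tw} is
\begin{equation}
A(\D)=\argmin_{S\in\PSD}\ \frac{L_{\D}(S)}{m-1}+\lambda\Omega(S),\label{eq:rlm}
\end{equation}
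with the regularizer $\Omega_P(S)\triangleq\sum_{i=1}^{d+1}\eta_i\max_{(p,q)\in P_i}\|S\delta_{pq}\|^2$. The positive weights $\eta_i$ sum to one. The partition $\{P_i\}$ of the codeword pairs is \emph{proper}, which means that any choice of one difference $\delta_i$ from each part spans $\R^d$. Let $\gamma>0$ be the minimum of $\lambda_{\min}(\sum_i\eta_i\delta_i\delta_i^T)$ over these choices.\footnote{In \cite[App. B]{tw}, $\gamma$ is bounded below by $\eta_{\min}\min\|\delta_{pq}\|^2$. This step fails for nearly collinear codebooks, such as $\{(0,0),(1,0),(2,t)\}$ with small $t$, and we do not use it.} We only need the following properties of a regularizer.

\begin{defn}
A function $\Omega$ on the symmetric matrices is \emph{$\kappa$-admissible} if $\Omega(rS)=r^2\Omega(S)$ for $r\ge0$, if $0\le\Omega(S)\le\|S\|_C^2$, and if for $t\in[0,1]$,
\[
\Omega(tS+(1-t)S')\le t\Omega(S)+(1-t)\Omega(S')-t(1-t)\|S-S'\|_C^2/\kappa.
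\]
\end{defn}

We next modify (\ref{eq:rlm}). Steps 1 and 2 are common to both variants, and Steps 3 and 4 are alternatives.

\paragraph*{Step 1 -- a regularizer matched to the codebook}
Let $\pi$ be a distribution on the codeword pairs that maximizes the determinant of $\Sigma\triangleq\sum\pi_{pq}\delta_{pq}\delta_{pq}^T$, that is, a D-optimal design \cite{kw}. Set $\Omega_\pi(S)\triangleq\sum\pi_{pq}\|S\delta_{pq}\|^2$.

\begin{claim}\label{cl:adm}
The regularizer $\Omega_\pi$ is $d$-admissible, and $\Omega_P$ is $(4r_x^2/\gamma)$-admissible. If $\eta_i=1/(d+1)$, and $P_1,\dots,P_d$ are singletons whose differences have the largest possible absolute determinant, then $\Omega_P$ is $d(d+1)$-admissible.
\end{claim}

\paragraph*{Step 2 -- one codeword per noise sample}
The learner draws independent uniform indices $J_i\in[m]$, and forms the \emph{examples} $(J_i,Z_i)$. A matrix $S$ \emph{errs} on example $i$ if $M_{J_iq}(S,Z_i)\le0$ for some $q\ne J_i$. Let
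\[
h_i(S)\triangleq\max_{q\ne J_i}\big(1-M_{J_iq}(S,Z_i)\big)_+,\qquad H_{\D}(S)\triangleq\frac1n\sum_{i\in[n]}h_i(S).
\]
For $W\subseteq[n]$ and $\Lambda>0$, consider the convex program
\begin{equation}
\min_{S\in\PSD}\ \sum_{i\in W}h_i(S)+\Lambda\Omega_\pi(S).\label{eq:prog}
\end{equation}

\paragraph*{Step 3 -- early stopping with diagonal loading}
The \emph{loaded rule} has a parameter $s>0$. Let $S_W$ solve (\ref{eq:prog}) with $\Lambda=d/(4s)$, and start from $W=\emptyset$. As long as $S_W+sI$ errs on an example outside $W$, add the first such example to $W$. When there is none, output $S_W+sI$.

Growing a working set in this way follows \cite{tsoch,p2l}, and diagonal loading is classical in array processing \cite{carlson}. Its role here is to cancel the effect of the codebook energy.

\paragraph*{Step 4 -- averaging over the regularization parameter}
The \emph{grid rule} has parameters $B>0$ and $Q\in\mathbb N$. For $k\in[Q]$, let $S_k$ solve (\ref{eq:prog}) with $W=[n]$ and $\Lambda_k=k/(QB^2)$. The \emph{randomized} version outputs $S_k$ for a uniform $k$. The \emph{selective} version outputs the $S_k$ that minimizes
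\[
U_k\triangleq\sum_ih_i(S_k)+2\Lambda_k\Omega_\pi(S_k).
\]

The outputs of both rules can be scaled into $\mathcal S_B$ without changing the decoder.

\section{Generalization Error Bounds}\label{sec:upper}

We begin with the rule (\ref{eq:rlm}), and then turn to its variants. Expectations and probabilities include the internal randomness of the learner.

\begin{thm}\label{th:orig}
Let $A$ be the rule (\ref{eq:rlm}) with a $\kappa$-admissible regularizer, and let $f_{\D}\le1$ be the optimal value of its objective. For every $\mu$ and $\rho>0$,
\begin{equation}
\E[\pe(A(\D))]\le\E[L_{\D}(A(\D))]+\frac{2\kappa(r_x+\rho)^2}{\lambda n}\,\E[f_{\D}]+2\tau(\rho).\label{eq:orig1}
\end{equation}
If $\epsilon>0$ and $\lambda=2\kappa(r_x+\rho)^2/(\epsilon(m-1)n)$, then for every $B>0$,
\begin{equation}
\E[\pe(A(\D))]\le(1+\epsilon)\left(L_B+\frac{2\kappa B^2(r_x+\rho)^2}{\epsilon n}\right)+2\tau(\rho).\label{eq:orig2}
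\end{equation}
\end{thm}

For sub-Gaussian noise, $\rho^2=2\sigma^2\ln n$ gives $2\tau(\rho)\le4/n$. Thus (\ref{eq:orig1}) replaces the factor $m-1$ in the estimation error of the first bound of \cite[Th. 5]{tw} by $\E[f_{\D}]\le1$. The next two theorems are our main upper bounds. They remove the remaining dependence on the codebook.

\begin{thm}\label{th:loaded}
Let $\hat S$ be the output of the loaded rule, for any codebook.
\begin{enumerate}
\item If $\E\|Z\|^2\le v^2$ and $s=\frac B{2v}\sqrt{d/n}$, then
\begin{equation}
\E[\pe(\hat S)]\le H_B+Bv\sqrt{d/n}.\label{eq:slow}
\end{equation}
\item Let $\mu$ be arbitrary, $\rho>0$, $\epsilon,\beta\in(0,1)$ and $s=\epsilon/\rho^2$. For every $B>0$,
\begin{equation}
(1-\epsilon)\E[\pe(\hat S)]\le H_B+\tau(\rho)+\frac{\Delta_\rho}{4\epsilon}.\label{eq:fast}
\end{equation}
Let $\hat\tau(\rho)$ be the fraction of samples with $\|Z_i\|>\rho$. With probability at least $1-\beta$, for all $B>0$,
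\begin{equation}
(1-\epsilon)^3\pe(\hat S)\le\min_{S\in\mathcal S_B}H_{\D}(S)+\hat\tau(\rho)+\frac{\Delta_\rho}{4\epsilon}+\frac1{\epsilon n}\ln\frac2{\epsilon^2\beta}.\label{eq:hp1}
\end{equation}
\end{enumerate}
\end{thm}

\begin{thm}\label{th:grid}
Let the codebook, $\mu$ and $B>0$ be arbitrary. The randomized grid rule with $Q=n+1$ satisfies
\begin{equation}
\E[\pe(\hat S)]\le H_B+\frac{\bar d+2}{n+1}.\label{eq:dim}
\end{equation}
For $\epsilon,\beta\in(0,1)$, the selective grid rule with $Q=\lceil1/\epsilon\rceil$ satisfies, with probability at least $1-\beta$,
\begin{equation}
(1-\epsilon)^3\pe(\hat S)\le\min_{S\in\mathcal S_B}H_{\D}(S)+\frac{\bar d+1}{n}+\frac1{\epsilon n}\ln\frac4{\epsilon^3\beta}.\label{eq:hp2}
\end{equation}
\end{thm}

The bound (\ref{eq:main}) follows from (\ref{eq:slow}) with $v=2\sigma$ and from (\ref{eq:dim}). Furthermore, if $H_B+\tau(\rho)\le\theta$, then the best choice of $\epsilon$ in (\ref{eq:fast}) gives
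\begin{equation}
\E[\pe(\hat S)]\le\left(\sqrt{\theta+\Delta_\rho/4}+\sqrt{\Delta_\rho/4}\right)^2\le\theta+\sqrt{\theta\Delta_\rho}+\Delta_\rho.\label{eq:opt}
\end{equation}

\paragraph*{Proof outline}
The output of each rule is determined by a subset of the examples, and it decodes all the other examples correctly. Its error probability is then essentially bounded by the size of this subset divided by $n$. For the loaded rule, each added example raises the value of (\ref{eq:prog}) by at least $1-s\|Z_i\|^2$, however far apart the confused codewords are. For the grid rule, the size is at most $\bar d$ plus the sum of the dual variables. This sum equals $U_k$, and is bounded by terms that telescope over the grid.

\paragraph*{Comparison to \cite{tw} and \cite{w}}
Under the assumptions of (\ref{eq:tw}), the estimation error in (\ref{eq:main}) is smaller by a factor of at least $25(m-1)\sqrt{\ln n}$. Moreover, (\ref{eq:slow}) only requires a second moment, and (\ref{eq:dim}) requires no assumption on the noise. By (\ref{eq:dim}), $O(d^2/\varepsilon)$ samples suffice for an estimation error of $\varepsilon$ at any coding rate. At a positive rate, the bounds of \cite{tw,w} require a number of samples that is exponential in $d$. Finally, (\ref{eq:hp1}) and (\ref{eq:hp2}) provide, for the modified rules, high-probability bounds of the kind sought in \cite{tw}. Their right-hand sides can be computed from the data.

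\section{Minimax Lower Bounds}\label{sec:lower}

We first give lower bounds that apply to every decoder, whether or not it is an NN decoder. Let $\mathcal P(\rho,\theta)$ be the set of noise distributions with $\|Z\|\le\rho$ and $\p[Z\ne0]\le\theta$. Call a codebook of unit vectors \emph{well spread} if
\[
\max_{p\ne q}|\langle x_p,x_q\rangle|\le\frac14\qquad\text{and}\qquad\frac1{m^2}\sum_{p,q}\langle x_p,x_q\rangle^2\le\frac4d.
\]
The regular simplex is well spread for $d\ge4$. Well-spread codebooks also exist for every size $d<m\le e^{d/64}/2$ (see Appendix \ref{app:lower}).

\begin{thm}\label{th:lower}
Consider any learner, possibly randomized, that outputs an arbitrary decoder. Let $\pe$ be the error probability of this decoder, and let $\theta\in(0,1]$.
\begin{enumerate}
\item Let $C=\{0,\rho\}^d$ with $d\ge2$. If $B\rho\ge52d^{3/2}$ and $\theta\le\binom d2/(n+1)$, then some $\mu\in\mathcal P(\rho,\theta)$ has $L_B=0$ and $\E[\pe]\ge\theta/(4e)$.
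\item Let $C$ be a well-spread codebook scaled by $\rho/2$. Let $K\ge1$, $c\triangleq(5\cdot10^4K)^{-4}$ and $b\triangleq\min\{d,B^2\rho^2/4\}$. If $cb\ge1$ and $\theta\le cdb/n$, then some $\mu\in\mathcal P(\rho,\theta)$ has $\E[\pe]\ge KL_B+\theta/16$.
\end{enumerate}
\end{thm}

The first part shows that (\ref{eq:dim}) is tight within a factor that tends to $4e$ as $d$ grows, already for uncoded binary signaling. The two parts together determine the minimax rate. For a class $\mathcal P$ of noise distributions, let
\[
\mathcal E_K(\mathcal P)\triangleq\sup_{C}\ \inf_{\text{learner}}\ \sup_{\mu\in\mathcal P}\ \big\{\E[\pe]-KL_B\big\}.
\]

\begin{cor}\label{cor:minimax}
For every $K>1$ there is a constant $b_0$ such that for all $n\ge1$, $d\ge2$ and $B\sigma\ge b_0$,
\begin{align*}
\mathcal E_K(\{\mu:\|Z\|\le\sigma\})&=\Theta\left(\min\left\{1,\ d^2/n,\ \Delta_\sigma\right\}\right),\\
\mathcal E_K(\{\mu:\sigma\text{-sub-Gaussian}\})&=\Theta\left(\min\left\{1,\ d^2/n,\ \Delta_\sigma\ln(e+1/\Delta_\sigma)\right\}\right).
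\end{align*}
The implied constants depend only on $K$. The rates are the same whether or not the learner must output a precision matrix.
\end{cor}

It remains to ask whether the square roots in (\ref{eq:main}) and (\ref{eq:opt}), where $K=1$, are necessary. They are, for any learner of precision matrices.

\begin{thm}\label{th:proper}
There is an absolute constant $c_0>0$ with the following property. Fix $0<\Delta\le\theta\le1$. Let $d\to\infty$, and let $n,B,\sigma$ vary with $d$ so that
\[
B\sigma\to\infty,\qquad B^2\sigma^2=o(d/\ln d),\qquad\Delta_\sigma\to\Delta.
\]
For all large $d$, there is a codebook such that for every learner with output $\hat S\in\PSD$, some $\sigma$-sub-Gaussian $\mu$ with $\tau(\sigma)=o(1)$ satisfies
\[
L_B\le\theta-c_0\sqrt{\theta\Delta}\qquad\text{and}\qquad\E[\pe(\hat S)]\ge\theta-o(1).
\]
The $o(1)$ terms do not depend on the learner.
\end{thm}

Taking $\theta=1$ shows that $\sqrt{\Delta_\sigma}$ is, up to a constant factor, the smallest function of $\Delta_\sigma$ that can serve as the estimation error in (\ref{eq:tw}).

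\paragraph*{Proof outline}
Theorem \ref{th:lower} uses rare atoms that are absent from the dataset, as in \cite{ehkv}. The difficulty is that one noise atom must confuse a constant fraction of the codewords. For a well-spread codebook, we let the noise be an interfering codeword plus a weak signature. A precision matrix of small norm can store order $db$ associations between signatures and interferers. A learner that has not seen a signature cannot tell the interferer from the transmitted codeword.

In Theorem \ref{th:proper}, the interferer is slightly stronger than the transmitted codeword, and the signature is an unknown linear function of it. A learned matrix without a large eigenvalue then prefers the interferer. A matrix with a large eigenvalue amplifies the background noise, and prefers some other codeword.

\section{Summary and Future Research}\label{sec:sum}

We have shown that the cost of learning a maximum margin decoder is governed by $\min\{d^2,dB^2\sigma^2\}$, regardless of the codebook size. Several questions remain. For $K=1$, each term in (\ref{eq:main}) is optimal in its own parameters, but we have not found the minimax rate for every joint scaling of $n$, $d$ and $B\sigma$. The constants in the second part of Theorem \ref{th:lower} and in Theorem \ref{th:proper} are very small, and we did not optimize them. Evaluating $h_i$ requires a search for the nearest competing codeword, so the computational cost may still grow with $m$. Lastly, we did not treat the non-linear channel of \cite{tw}, whose margin is quadratic in the parameter.

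\appendices

\section{Derivations for Section \ref{sec:rlm}}

\begin{IEEEproof}[Proof of Claim \ref{cl:adm}]
Homogeneity and the bounds $0\le\Omega\le\|\cdot\|_C^2$ are clear. With $E=S-S'$,
\[
\|(tS+(1-t)S')\delta\|^2=t\|S\delta\|^2+(1-t)\|S'\delta\|^2-t(1-t)\|E\delta\|^2.
\]
It thus suffices to bound $\|E\|_C^2/\kappa$ by $\Omega_\pi(E)$ for the first regularizer, and by $\sum_i\eta_i\min_{(p,q)\in P_i}\|E\delta_{pq}\|^2$ for the second.

For a difference $\delta$, the derivative of $\ln\det((1-t)\Sigma+t\delta\delta^T)$ at $t=0$ is $\delta^T\Sigma^{-1}\delta-d$. It is nonpositive by the optimality of $\pi$. Hence $\|E\delta\|^2\le\|E\Sigma^{1/2}\|_F^2\,\delta^T\Sigma^{-1}\delta\le d\,\Omega_\pi(E)$.

For $\Omega_P$, the sum is at least $\gamma\|E\|_F^2\ge\gamma\|E\|_C^2/(4r_x^2)$. If $\delta_1,\dots,\delta_d$ maximize the absolute determinant, then by Cramer's rule every difference is a combination of them with coefficients in $[-1,1]$ (they form a barycentric spanner \cite{ak}). Then $\|E\|_C^2\le d\sum_{i\le d}\|E\delta_i\|^2$, which gives the last statement.
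\end{IEEEproof}

Let $\Phi$ be the sum of a finite convex function and $\Lambda\Omega$, where $\Lambda>0$ and $\Omega$ is $\kappa$-admissible. As $\|\cdot\|_C$ is a norm, $\Phi$ is strongly convex and has a unique minimizer $\hat S$ on $\PSD$. Comparing $\hat S$ with $tS+(1-t)\hat S$ as $t\downarrow0$ gives
\begin{equation}
\Phi(S)\ge\Phi(\hat S)+\frac\Lambda\kappa\|S-\hat S\|_C^2\qquad\text{for all }S\in\PSD.\label{eq:growth}
\end{equation}
We also need the usual optimality conditions of support vector machines, in the following form.

\begin{lem}\label{lem:dual}
Let $\hat S$ minimize $\Phi(S)=\sum_kw_k(1-M_k(S))_++\Lambda\Omega(S)$ on $\PSD$, where $w_k>0$ and each $M_k$ is a minimum of finitely many linear functions. Then there are linear functions $g_k\ge M_k$ with $g_k(\hat S)=M_k(\hat S)$, and numbers $\alpha_k\in[0,1]$, such that:
\begin{enumerate}
\item[(a)] $\alpha_k=1$ if $M_k(\hat S)<1$, and $\alpha_k=0$ if $M_k(\hat S)>1$.
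\item[(b)] $\hat S$ minimizes $\tilde\Phi(S)\triangleq\sum_kw_k\alpha_k(1-g_k(S))+\Lambda\Omega(S)$ on $\PSD$.
\end{enumerate}
For any such numbers, each term of $\tilde\Phi$ is at most the corresponding term of $\Phi$, with equality at $\hat S$, and
\begin{equation}
\sum_kw_k\alpha_k=\Phi(\hat S)+\Lambda\Omega(\hat S).\label{eq:mass}
\end{equation}
\end{lem}

\begin{IEEEproof}
By the sum rule for subdifferentials, each hinge term can be replaced by a supporting affine function at $\hat S$ so that $\hat S$ remains optimal. A supporting function of a maximum of affine functions is a convex combination of the active ones. Let $\alpha_k$ be the total weight of the pieces other than the zero piece. The combination then has the form $\alpha_k(1-g_k)$, where for $\alpha_k=0$ we take any linear function that attains $M_k(\hat S)$. This gives (a) and (b). The termwise comparison follows from $g_k\ge M_k$ and (a).

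The function $r\mapsto\tilde\Phi(r\hat S)$ on $[0,\infty)$ is minimized at $r=1$, so $\sum_kw_k\alpha_kg_k(\hat S)=2\Lambda\Omega(\hat S)$. Substituting this into $\tilde\Phi(\hat S)=\Phi(\hat S)$ gives (\ref{eq:mass}).
\end{IEEEproof}

\section{Proofs for Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{th:orig}}

The bound $f_{\D}\le1$ follows by taking $S=0$. Let $R=r_x+\rho$, $\Lambda=n(m-1)\lambda$ and $\ell(S,z)=\frac1m\sum_{p\ne q}(1-M_{pq}(S,z))_+$. Then $\hat S=A(\D)$ minimizes $\Phi=\sum_i\ell(\cdot,Z_i)+\Lambda\Omega$, and $\Phi(\hat S)=n(m-1)f_{\D}$. Apply Lemma \ref{lem:dual} to the terms indexed by $(i,p,q)$, and set $A_i=\frac1m\sum_{p\ne q}\alpha_{ipq}$. By (\ref{eq:mass}),
\begin{equation}
\sum_iA_i\le2n(m-1)f_{\D}.\label{eq:sumA}
\end{equation}

Let $\Phi_{-i}$ omit the $i$th sample, and let $\hat S_{-i}$ be its minimizer. Put $\tilde\ell_i(S)=\frac1m\sum_{p\ne q}\alpha_{ipq}(1-M_{pq}(S,Z_i))$. The function $\Phi_{-i}+\tilde\ell_i$ is at least $\tilde\Phi$ and agrees with it at $\hat S$, so it is minimized at $\hat S$. We add the inequalities (\ref{eq:growth}) for $\Phi_{-i}$ and for $\Phi_{-i}+\tilde\ell_i$. When $\|Z_i\|\le\rho$, this gives
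\[
\frac{2\Lambda}\kappa\|\hat S-\hat S_{-i}\|_C^2\le\tilde\ell_i(\hat S_{-i})-\tilde\ell_i(\hat S)\le A_iR\,\|\hat S-\hat S_{-i}\|_C.
\]
Now replace $Z_i$ by an independent copy $Z_i'$, and let $\hat S'$ and $A_i'$ be the resulting quantities. The matrix $\hat S_{-i}$ does not change. Hence, if $\|Z_i\|,\|Z_i'\|\le\rho$, then $\|\hat S-\hat S'\|_C\le\kappa R(A_i+A_i')/(2\Lambda)$.

On this event, $M_{pq}(\hat S',Z_i)\le0$ implies $1\le(1-M_{pq}(\hat S,Z_i))_++R\|\hat S-\hat S'\|_C$. So the fraction of codewords on which $\hat S'$ errs under the noise $Z_i$ is at most
\[
\ell(\hat S,Z_i)+\kappa R^2(A_i+A_i')/(2\Lambda).
\]
Outside the event, which fails with probability at most $2\tau(\rho)$, we bound the fraction by one. The expectation of the fraction is $\E[\pe(\hat S)]$, and $\E A_i'=\E A_i$. Averaging over $i$ and using (\ref{eq:sumA}) proves (\ref{eq:orig1}). Finally, comparing with a minimizer of $L_\mu$ in $\mathcal S_B$ gives
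\[
\E[L_{\D}(\hat S)]\le(m-1)\E[f_{\D}]\le L_B+(m-1)\lambda B^2,
\]
which yields (\ref{eq:orig2}).\hfill\IEEEQED

\subsection{A Compression Lemma}

Consider a deterministic rule that maps finite lists of examples to $\PSD$. A \emph{core} of a list is a set $W$ of its indices with two properties. First, every sublist that contains $W$ yields the same output as the entire list. Second, this output errs on no example outside $W$. Let $\omega_N$ be the smallest size of a core of a list of $N$ independent examples.

The next lemma is a form of the known bounds for stable compression \cite{vapnik,bhmz,hk,cg}. We include a short proof that allows the rule to depend on the order of the list. It uses the random subset argument behind Tuza's set-pair inequality \cite{tuza}.

\begin{lem}\label{lem:core}
The output $\hat S$ on $n$ examples satisfies $\E[\pe(\hat S)]\le\E[\omega_{n+1}]/(n+1)$. For $\epsilon,\beta\in(0,1)$, with probability at least $1-\beta$,
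\[
(1-\epsilon)^2n\,\pe(\hat S)\le\omega_n+\frac1\epsilon\ln\frac2{\epsilon^2\beta}.
\]
\end{lem}

\begin{IEEEproof}
Take $n+1$ examples. If $i$ is outside a core, then the rule run without example $i$ does not err on it. Averaging over $i$ gives the first claim.

Next, take $n+k$ examples, where $k\ge0$. Call a set $T$ of $k$ indices \emph{bad} if the rule run on $T^c$ errs on every example in $T$. Let $W_T$ be a smallest core of the sublist $T^c$. Form a random set $U$ by deleting each index independently with probability $\epsilon$. The event $W_T\subseteq U\subseteq T^c$ has probability $(1-\epsilon)^{|W_T|}\epsilon^k$. If it occurs for a bad $T$, then $T$ is exactly the set of deleted examples on which the rule run on $U$ errs. These events are therefore disjoint, and
\[
\sum_{T\text{ bad}}(1-\epsilon)^{|W_T|}\epsilon^k\le1.
\]
Taking the expectation over the examples gives $\binom{n+k}k\epsilon^k\,\E[(1-\epsilon)^{\omega_n}\pe(\hat S)^k]\le1$. With $x=\epsilon n\,\pe(\hat S)$, it follows that $\E[(1-\epsilon)^{\omega_n}x^k/k!]\le1$. We sum over $k\ge0$ with the weights $1/((k+1)(k+2))$, which add up to one. Since
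\[
\sum_{k\ge0}\frac{x^k}{(k+2)!}=\int_0^1(1-u)e^{ux}\,\mathrm du\ge\frac{\epsilon^2}2e^{(1-\epsilon)x},
\]
we obtain $\E[(1-\epsilon)^{\omega_n}e^{(1-\epsilon)x}]\le2/\epsilon^2$. Markov's inequality and $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$ complete the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:loaded}}

Run the loaded rule on $N$ examples. Its final working set is a core. Indeed, deleting examples that are never selected changes no step of the run, and the stopping condition gives the second property.

Let $V_W$ be the value of (\ref{eq:prog}), and suppose that example $i$ is added to $W$. Then for some difference $\delta=\delta_{J_iq}$, and with $a=Z_i+\delta/2$, we have $a^T(S_W+sI)\delta\le0$. For $S\in\PSD$, let $u=\|S-S_W\|_C$. Then $h_i(S)\ge1-a^TS_W\delta-\|a\|u$. By (\ref{eq:growth}) with $\Lambda/\kappa=1/(4s)$,
\[
V_{W\cup\{i\}}-V_W\ge\min_{u\ge0}\left\{\frac{u^2}{4s}+1-a^TS_W\delta-\|a\|u\right\}=1-a^TS_W\delta-s\|a\|^2.
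\]
The loading enters through the identity $\|a\|^2=\|Z_i\|^2+a^T\delta-\|\delta\|^2/4$, which gives
\[
V_{W\cup\{i\}}-V_W\ge1-a^T(S_W+sI)\delta-s\|Z_i\|^2\ge1-s\|Z_i\|^2.
\]
The increments are also nonnegative, and $V_\emptyset=0$. Hence the final set $W$ satisfies, for every $B$ and every $S\in\mathcal S_B$,
\begin{equation}
|W|\le\sum_{i\in[N]}h_i(S)+\frac{dB^2}{4s}+\sum_{i\in W}\min\{1,s\|Z_i\|^2\}.\label{eq:size}
\end{equation}
The last sum is at most $s\sum_{i\in[N]}\|Z_i\|^2$. With $N=n+1$, Lemma \ref{lem:core} then gives $\E[\pe(\hat S)]\le H_B+dB^2/(4sn)+sv^2$, which is (\ref{eq:slow}).

For $s=\epsilon/\rho^2$, the last sum in (\ref{eq:size}) is also at most $\epsilon|W|+|\{i:\|Z_i\|>\rho\}|$. We move $\epsilon|W|$ to the left. The two parts of Lemma \ref{lem:core}, with $N=n+1$ and $N=n$, give (\ref{eq:fast}) and (\ref{eq:hp1}).\hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:grid}}

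Fix $k$, and solve (\ref{eq:prog}) with the parameter $\Lambda_k$ on a list of $N$ examples. Take $g_i$ and $\alpha_i$ from Lemma \ref{lem:dual}. Consider all $\alpha'\in[0,1]^N$ that satisfy (a) and $\sum_i\alpha_i'g_i=\sum_i\alpha_ig_i$. They form a nonempty polytope, and they all satisfy (b). The last constraint consists of $\bar d$ linear equations, so a vertex $\alpha'$ has at most $\bar d$ coordinates in $(0,1)$. Let $W$ be the support of a vertex. By (\ref{eq:mass}),
\begin{equation}
|W|\le\sum_i\alpha_i'+\bar d=U_k+\bar d.\label{eq:vertex}
\end{equation}
The set $W$ is a core. Indeed, the objective of any sublist that contains $W$ is at least the function $\tilde\Phi$ of $\alpha'$, and agrees with it at $S_k$. Its unique minimizer is therefore $S_k$. By (a), the examples outside $W$ have margin at least one.

Let $V_k$ be the optimal value for $\Lambda_k$, and let $V_0\ge0$ be the infimum without regularization. Using $S_k$ in the problem for $\Lambda_{k-1}$ gives $V_{k-1}\le V_k-\Lambda_k\Omega_\pi(S_k)/k$. Thus
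\[
U_k=V_k+\Lambda_k\Omega_\pi(S_k)\le(k+1)V_k-kV_{k-1},
\]
and the sum telescopes to
\begin{equation}
\frac1Q\sum_{k\in[Q]}U_k\le\left(1+\frac1Q\right)V_Q.\label{eq:tele}
\end{equation}
Moreover, $V_Q\le N$ by taking $S=0$, and $V_Q\le\sum_ih_i(S)+1$ for every $S\in\mathcal S_B$.

For $N=Q=n+1$, the average of (\ref{eq:vertex}) over $k$ is therefore at most $\sum_ih_i(S)+\bar d+2$. Applying the first part of Lemma \ref{lem:core} for each $k$ proves (\ref{eq:dim}).

For $N=n$ and $Q=\lceil1/\epsilon\rceil\le2/\epsilon$, apply the second part for each $k$ with confidence parameter $\beta/Q$. By (\ref{eq:tele}), the selected index has $U_k\le(1+\epsilon)(nH_{\D}(S)+1)$ for all $S\in\mathcal S_B$. Multiplying the resulting bound by $(1-\epsilon)/n$ proves (\ref{eq:hp2}).\hfill\IEEEQED

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

Multiplying the codebook and the noise by $r$, and dividing $S$ by $r^2$, preserves all margins and divides $\|S\|_C$ by $r$. We may therefore fix the scale in each proof. We use the following standard facts; see \cite{versh} for the first three and \cite{behw} for the last.
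\begin{enumerate}
\item[(F1)] If $x$ is uniform on the unit sphere and $\|u\|=1$, then $\p[|\langle u,x\rangle|\ge t]\le2e^{-dt^2/2}$.
\item[(F2)] There is a set of at most $9^d$ unit vectors $u$ such that $\|E\|_\op\le2\max_u|u^TEu|$ for every symmetric $E$.
\item[(F3)] A $k\times l$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt l+t$, except with probability $e^{-t^2/2}$.
\item[(F4)] Given a class of sets of VC dimension $V$, an independent sample of size $O(\varepsilon^{-1}(V\ln(2/\varepsilon)+\ln(2/\beta)))$ hits every set of probability at least $\varepsilon$, except with probability $\beta$.
\end{enumerate}
For example, draw $d<m\le e^{d/64}/2$ codewords uniformly from the sphere. The first condition for being well spread fails with probability at most $1/4$, by (F1). The second fails with probability at most $1/2$, by Markov's inequality. So such well-spread codebooks exist.

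\subsection{Proof of Theorem \ref{th:lower}, First Part}

Let $\rho=1$ and $N=\binom d2$. Let $\Xi$ be a symmetric matrix with zero diagonal and independent uniform signs above it. For $i<j$, put $z_{ij}=\frac12e_j+\frac14\Xi_{ij}e_i$, where $e_1,\dots,e_d$ is the standard basis. The noise equals each of $\pm z_{ij}$ with probability $\theta/(2N)$, and is zero otherwise.

\paragraph*{The comparator}
The matrix $S=48dI-4\Xi$ is in $\PSD$, and $\|S\|_C\le52d^{3/2}$. We check that all its margins are at least one. By symmetry, it suffices to consider $z\in\{0,z_{ij}\}$. Let $\delta\in\{0,\pm1\}^d$ be nonzero, and let $a=z+\delta/2$.

If $z=z_{ij}$ and $\delta=-e_j$, then $a=\frac14\Xi_{ij}e_i$ and $a^TS\delta=1$. Otherwise, each coordinate $l$ contributes at least $\delta_l^2/4$ to $a^T\delta$, except that coordinate $j$ may contribute zero when $\delta_j=-1$. Hence $a^T\delta\ge\|\delta\|^2/8$. As $\|a\|\le\frac32\|\delta\|$ and $\|\Xi\|_\op\le d-1$, we get $a^TS\delta\ge(6d-6(d-1))\|\delta\|^2\ge1$. Thus $L_B=0$.

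\paragraph*{The learner}
With probability $\theta(1-\theta/N)^n\ge\theta/e$, the test noise is $\pm z_{ij}$ for a pair $(i,j)$ that did not occur in training. Given this, the $j$th output coordinate equals $1/2$ with probability $1/2$. In that case, flip the $j$th bit of the codeword, the sign of the noise, and $\Xi_{ij}$. This preserves the probability, the dataset and the channel output, but changes the codeword. So the conditional error probability is at least $1/2$. The average of $\E[\pe]$ over $\Xi$ is thus at least $\theta/(4e)$, and some $\Xi$ attains this value.\hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:lower}, Second Part}

Let $\rho=2$, so that the codewords are unit vectors and $b=\min\{d,B^2\}$. Put $N=2d\lceil cb\rceil$ and $t=\sqrt c\,b$. Then $2n\theta\le N\le4cdb$ and $t\ge1$. For $k\in[N]$, draw independent uniform indices $j_k\in[m]$ and signatures $v_k\in\{\pm d^{-1/2}\}^d$. The noise equals $z_k=x_{j_k}+v_k/16$ with probability $\theta/N$ for each $k$, and is zero otherwise. All expectations below include this random choice of $\mu\in\mathcal P(2,\theta)$.

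\paragraph*{The learner}
With probability at least $\theta(1-n\theta/N)\ge\theta/2$, the test noise is $z_k$ for an index $k$ that did not occur in training. Then $J$ and $j_k$ are independent and uniform given the dataset and $v_k$. The output $x_J+x_{j_k}+v_k/16$ is symmetric in them, so the conditional error probability is at least $\frac12\p[J\ne j_k]\ge\frac14$. Hence $\E[\pe]\ge\theta/8$. It remains to show that $\E[L_B]\le\theta/(16K)$.

\paragraph*{The comparator}
Let $R=\sum_kx_{j_k}x_{j_k}^T$, and let $\Pi$ project on the eigenspaces of $R$ with eigenvalues at most $t$. Put $u_k=\Pi x_{j_k}$ and $r_k=\|x_{j_k}-u_k\|$. Then $\sum_ku_ku_k^T\preceq tI$, and $\sum_kr_k^2=\Tr(R(I-\Pi))\le\Tr(R^2)/t$. As the codebook is well spread, $\E\Tr(R^2)\le N(1+4N/d)\le17cbN$. Therefore
\begin{equation}
\frac1N\sum_k\E r_k\le\sqrt{17}\,c^{1/4}.\label{eq:resid}
\end{equation}
Let $\Psi=\sum_k(v_ku_k^T+u_kv_k^T)$. Given the indices and a unit vector $u$, the form $u^T\Psi u$ is a Rademacher sum with variance at most $4t/d$. By Hoeffding's inequality and (F2), the event $\mathcal G=\{\|\Psi\|_\op\le12\sqrt t\}$ fails with probability at most $2\cdot9^de^{-9d/2}\le e^{-d}$. Define
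\[
S=2\cdot10^4\sqrt t\,I-32\,\mathbb I\{\mathcal G\}\,\Psi,
\]
where $\mathbb I$ denotes the indicator. Then $S\in\PSD$ and $\|S\|_C\le5\cdot10^4\sqrt t\le B$.

\paragraph*{Its hinge loss}
Let $\delta=\delta_{pq}$ and $a=z+\delta/2$. If $z=0$, then $a^T\delta\ge3/4$. If $z=z_k$ and $q\ne j_k$, then
\[
a^T\delta=\langle x_{j_k},x_p\rangle-\langle x_{j_k},x_q\rangle+\tfrac12\|\delta\|^2+\tfrac1{16}\langle v_k,\delta\rangle\ge-\tfrac14-\tfrac14+\tfrac34-\tfrac18=\tfrac18.
\]
In both cases $\|a\|\|\delta\|\le6$, so $a^TS\delta\ge(2500-2304)\sqrt t\ge1$ and there is no loss.

It remains to consider $z=z_k$ and $q=j_k\ne p$. Here $a=\bar x+v_k/16$, where $\bar x=(x_p+x_q)/2$ is orthogonal to $\delta$. Let $\Psi_{-k}$ omit the $k$th term of $\Psi$. On $\mathcal G$,
\[
a^TS\delta=-2\langle u_k,\delta\rangle+\left(1250\sqrt t-32\langle a,u_k\rangle\right)\langle v_k,\delta\rangle-32\langle\bar x,v_k\rangle\langle u_k,\delta\rangle-32a^T\Psi_{-k}\delta,
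\]
and $-2\langle u_k,\delta\rangle\ge\frac32-4r_k$. Outside $\mathcal G$, the margin is $1250\sqrt t\langle v_k,\delta\rangle$. In either case,
\[
(1-a^TS\delta)_+\le\mathbb I\{\mathcal G^c\}+4r_k+(1250\sqrt t+64)|\langle v_k,\delta\rangle|+64|\langle\bar x,v_k\rangle|+32|a^T\Psi_{-k}\delta|.
\]
Given the indices, $\E|\langle v_k,\delta\rangle|\le2/\sqrt d$ and $\E|\langle\bar x,v_k\rangle|\le1/\sqrt d$. Given also $v_k$, the term $a^T\Psi_{-k}\delta$ is the sum of two centered variables, each with variance at most $\|a\|^2\|\delta\|^2t/d\le16t/d$. We average over $p$ and $k$, and use (\ref{eq:resid}), $t/d\le\sqrt c$ and $e^{-d}\le1/d\le c$. This gives
\[
\E[L_\mu(S)]\le\theta\left(e^{-d}+17c^{1/4}+3000\sqrt{t/d}\right)\le3018\,c^{1/4}\theta\le\frac\theta{16K}.
\]
Thus $\E[\pe]-KL_B\ge\theta/16$ on average over $\mu$, and hence for some $\mu$.\hfill\IEEEQED

\subsection{Proof of Corollary \ref{cor:minimax}}

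Write $\Delta=\Delta_\sigma$. Let $\ell=1$ for bounded noise, and $\ell=\ln(e+1/\Delta)$ for sub-Gaussian noise.

The upper bound $1$ is trivial, and $O(d^2/n)$ follows from (\ref{eq:dim}). For the third term, use (\ref{eq:fast}) with $\epsilon=1-1/K$. For bounded noise take $\rho=\sigma$. For sub-Gaussian noise take $\rho^2=2\sigma^2\ell$, so that $\tau(\rho)\le2\Delta$ and $\Delta_\rho=2\Delta\ell$.

For the lower bound, let $c$ be as in Theorem \ref{th:lower}, and set
\[
b_0=52c^{-3/2},\qquad\rho=\sigma\sqrt\ell,\qquad\theta=\tfrac c4\min\{1,d^2/n,\Delta\ell\}.
\]
Then $\mathcal P(\rho,\theta)$ is contained in the noise class. This is clear for bounded noise. In the sub-Gaussian case, $\min\{1,\Delta\}\le4e^{-\ell}$, so $\theta\le\ell e^{-\ell}\le e^{-\ell/2}=e^{-\rho^2/(2\sigma^2)}$, which suffices.

If $d\ge1/c$, apply the second part of Theorem \ref{th:lower} to the simplex, noting that $cb\ge1$ and $\theta\le cdb/n$. Otherwise, apply the first part, noting that $B\rho\ge52d^{3/2}$ and $\binom d2/(n+1)\ge d^2/(8n)\ge\theta$. In both cases $\mathcal E_K\ge\theta/16$.\hfill\IEEEQED

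\subsection{Proof of Theorem \ref{th:proper}}

Fix the scale so that $B=33$, and set
\[
\nu=\frac\sigma2,\quad n'=\lceil2\theta n\rceil,\quad\omega=10^{-7}\sqrt{\frac\Delta{2\theta}},\quad\epsilon=\frac\omega{2000},\quad t=\min\{\ln d,\nu\}^{1/4}.
\]
The numbers $\omega$ and $\epsilon$ do not depend on $d$. The assumptions give $t\to\infty$, $\nu^2=o(d/\ln d)$, $d\le n'=o(d^2)$ for large $d$, and $\omega\sqrt{n'/(d\nu^2)}\to66\cdot10^{-7}$.

\paragraph*{The codebook}
We claim that for large $d$ there is a codebook of $m=d^5$ unit vectors with the following properties. Here $X,X',X_1,X_2,\dots$ are independent uniform codewords.
\begin{enumerate}
\item[(C1)] $|\langle x_p,x_q\rangle|\le1/4$ for $p\ne q$.
\item[(C2)] For all vectors $u$ and all matrices $E$, $\E\langle u,X\rangle^2\le2\|u\|^2/d$ and $\E(X^TEX-\Tr(E)/d)^2\le3\|E\|_F^2/d^2$.
\item[(C3)] For every unit vector $u$ and every $S\in\PSD$ with $\Tr S=d$, some codeword $x$ has $\langle u,x\rangle\ge t/\sqrt d$ and $\|x\|_S^2\le4+8t^2\|S\|_\op/d$.
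\item[(C4)] $\|\sum_{i\le n'}X_iX_i^T\|_\op\le18n'/d$ with probability $1-o(1)$.
\end{enumerate}
Draw the codewords independently and uniformly from the sphere. Their differences span $\R^d$ almost surely, and we show that each property holds with probability $1-o(1)$. For (C1), this follows from (F1).

The uniform distribution on the sphere satisfies (C2) with the constants $1$ and $2$. The vectors $x$ and $xx^T-I/d$ have Euclidean norm at most one. Their empirical second moment matrices therefore have expected squared Frobenius error at most $1/m=o(d^{-4})$. Markov's inequality gives (C2).

For (C3), let $x$ be uniform on the sphere. For large $d$, the density of $\sqrt d\langle u,x\rangle$ on $[t,2t]$ is at least $\frac13e^{-4t^2}\ge1/d$. Given any value in this interval, the mean of $\|x\|_S^2$ is at most $4t^2\|S\|_\op/d+2$. By Markov's inequality, the set described in (C3) has probability at least $1/(2d)$. Such sets are defined by one linear and one quadratic inequality, so their VC dimension is $O(d^2)$. Now (F4) applies, since $d^3\ln d=o(m)$.

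For (C4), the $n'$ sampled indices are distinct except with probability $n'^2/m=o(1)$. In that case, the $X_i$ are distributed as independent normalized standard Gaussian vectors. With probability $1-o(1)$, all these Gaussian vectors have squared norm at least $d/2$, and by (F3) their matrix has norm at most $3\sqrt{n'}$. This proves the bound jointly over the codebook and the indices, and Markov's inequality gives (C4). We fix a codebook with all four properties.

\paragraph*{The noise}
Let $\Theta$ have independent $\mathcal N(0,\omega^2/d)$ entries, and put $F=\epsilon I+\Theta$. Under $\mu_\Theta$, the noise is zero with probability $1-\theta$. Otherwise it is \emph{active}, and equals
\[
Z=(I+F)X'+G,\qquad G\sim\mathcal N(0,\nu^2I/d),
\]
with $G$ independent of $X'$. By (F3) and Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}
\|\Theta\|_\op\le3\omega,\qquad\frac{|\Tr\Theta|}d\le d^{-1/2},\qquad\left|\frac{\|\Theta\|_F^2+\Tr(\Theta^2)}d-\omega^2\right|\le d^{-1/2}.\label{eq:typ}
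\end{equation}
Call such $\Theta$ \emph{typical}. For typical $\Theta$, we have $\|F\|_\op\le4\omega\le1$ and $\|Z\|\le2+\|G\|$. Hence $\tau(\sigma)=o(1)$. Also, for $\sigma\ge4$,
\[
\E e^{\|Z\|^2/(2\sigma^2)}\le e^{4/\sigma^2}\left(1-\tfrac1{2d}\right)^{-d/2}\le2,
\]
so $\mu_\Theta$ is $\sigma$-sub-Gaussian.

Suppose that $X$ is transmitted and the noise is active. The margin of a matrix $S$ against the interferer $X'$ is
\[
M=\tfrac12\left(X^TSX-X'^TSX'\right)+X'^TF^TSX-X'^TF^TSX'+G^TS(X-X').
\]
Apply (C2) to each term, with $S$, $G$ and a typical $\Theta$ held fixed. This gives
\begin{equation}
\left(\E_{X,X'}\left[\left(M+\frac{\Tr(F^TS)}d\right)^2\right]\right)^{1/2}\le\frac{6\|S\|_F}d+\frac{3\|SG\|}{\sqrt d}.\label{eq:crit}
\end{equation}

\paragraph*{The comparator}
For typical $\Theta$, let
\[
S^*=16\left(I-\frac{\Theta+\Theta^T}{1000\,\omega}\right).
\]
Then $\|S^*/16-I\|_\op\le0.006$, so $S^*\in\mathcal S_{33}$. It has no hinge loss when $Z=0$.

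For active noise, consider a competitor $x_q\notin\{X,X'\}$ and $\delta=X-x_q$. By (C1), $(X'+\delta/2)^T\delta\ge1/4$. The margin is therefore at least
\[
16\left(\tfrac14-8\omega-6\cdot0.006\right)+G^TS^*\delta\ge2+G^TS^*\delta.
\]
The last term is a centered Gaussian with variance at most $33^2\nu^2/d=o(1/\ln d)$. These competitors, of which there are at most $d^5$, thus contribute $o(1)$ to the hinge loss in total.

For the competitor $X'$, (\ref{eq:typ}) gives
\[
-\Tr(F^TS^*)/d=16(\omega/1000-\epsilon)+o(1)=16\epsilon+o(1).
\]
The right-hand side of (\ref{eq:crit}) has mean $O(\nu/\sqrt d)=o(1)$. Hence $L_B\le\theta(1-16\epsilon+o(1))$. For large $d$ this is at most $\theta-8\epsilon\theta$, and $8\epsilon\theta=c_0\sqrt{\theta\Delta}$ for an absolute constant $c_0$.

\paragraph*{What the learner knows}
With probability $1-o(1)$, at most $n'$ training samples are active. At a cost of $o(1)$, we may thus give the learner $n'$ active samples together with their interferers $X_i$, since it can then simulate the original dataset.

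Let $R=(\omega/\nu)^2\sum_{i\le n'}X_iX_i^T$. Each row of $\Theta$ is observed through a Gaussian linear regression. Given the data, the rows are independent Gaussians with covariance $\frac{\omega^2}d(I+R)^{-1}$. Given the $X_i$ alone, the rows of the posterior mean $\hat\Theta$ are independent centered Gaussians with covariance $\frac{\omega^2}d(I-(I+R)^{-1})\preceq\frac{\omega^2}dR$. By (F3) and (C4), with probability $1-o(1)$,
\[
\|\hat\Theta\|_\op\le3\omega\sqrt{\|R\|_\op}\le3\sqrt{18}\,\omega^2\sqrt{n'/(d\nu^2)}\le\epsilon/2.
\]
Let $S$ be the output of the learner. The zero matrix always errs, so we may normalize $\Tr S=d$. Because $S\in\PSD$, we have $|\Tr(\hat\Theta^TS)|\le d\|\hat\Theta\|_\op$. Given the data and $S$, the variable $\Tr((\Theta-\hat\Theta)^TS)/d$ is centered, with variance at most $\omega^2\|S\|_F^2/d^3\le\omega^2/d$. Consequently, with probability $1-o(1)$,
\begin{equation}
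\Tr(F^TS)/d\ge\epsilon/4.\label{eq:drift}
\end{equation}

\paragraph*{The error of the learner}
Consider an active test noise, and put $\chi=\|S\|_\op/d$ and $w=\|SG\|/\sqrt d$. Then $\|S\|_F/d\le\sqrt\chi$. Projecting on a top eigenvector of $S$ gives $w\ge\chi\nu|\xi|$ for a standard Gaussian $\xi$. So with probability $1-o(1)$,
\begin{equation}
w\ge\chi\sqrt\nu\ge\chi t^2.\label{eq:w}
\end{equation}
Fix $S$, $G$ and a typical $\Theta$ that satisfy (\ref{eq:drift}) and (\ref{eq:w}). Only $X$ and $X'$ remain random. Correct decoding requires a nonnegative margin against every codeword, and we bound its probability in two cases.

Suppose that $w<t^{-1/2}$. Then $\chi\le1/t$, and the right-hand side of (\ref{eq:crit}) is at most $9/\sqrt t$. By (\ref{eq:drift}) and Chebyshev's inequality, $\p[M\ge0]\le1296/(\epsilon^2t)$.

Suppose instead that $w\ge t^{-1/2}$. Let $x$ be the codeword given by (C3) for $u=SG/\|SG\|$. Then $G^TSx\ge tw$, and $\|x\|_S^2\le4+8w$ by (\ref{eq:w}). The margin against $x$ is
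\[
Z^TS(X-x)+\tfrac12\|X-x\|_S^2\le\tfrac12\|(I+F)X'\|_S^2+2\|X\|_S^2+2\|x\|_S^2+|G^TSX|-tw.
\]
By (C2), the four nonnegative terms on the right have total mean at most $4+4+(8+16w)+2w$. By Markov's inequality, the margin is nonnegative with probability at most $(16+18w)/(tw)\le34/\sqrt t$.

In both cases the probability tends to zero, uniformly over the learner. On average over $\Theta$, the learner thus decodes correctly under active noise with probability $o(1)$. Since $\Theta$ is typical with probability $1-o(1)$, the same holds for some typical $\Theta$. For this $\Theta$, we have $\E[\pe(\hat S)]\ge\theta-o(1)$.\hfill\IEEEQED

\end{document}
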